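# A short proof of the convergence rates of density estimators for sums of powers

Claude

*Autonomous unpublished manuscript*

**Abstract** The density of $|X_1|^\nu+|X_2|^\nu$ at a fixed positive point can be estimated from an i.i.d. sample by a local U-statistic. Schick and Wefelmeyer found convergence rates for this estimator when the density of $|X_1|$ has bounded variation, the kernel is continuously differentiable with compact support, and the bandwidth, possibly random, is of suitable order. Their proofs treat $\nu<2$, $\nu=2$ and $\nu>2$ separately. We derive all three cases from one expansion. A single first-moment inequality gives both the smoothness needed for the bias and, with an elementary pointwise bound, the linearization. The fundamental theorem of calculus takes care of the random bandwidth. We also show that one bandwidth range stated for $\nu=2$ needs a lower limit.

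**Keywords** Local U-statistic · bounded variation · truncation · random bandwidth

**Mathematics Subject Classification (2020)** 62G07 · 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed, and let $|X_1|$ have density $h$. Fix $\nu>0$ and put $\beta=1/\nu$. The powers $Y_j=|X_j|^\nu$ have density

$$g(y)=\beta y^{\beta-1}h(y^\beta),\quad y>0,$$

with $g(y)=0$ for $y\le0$, and $Y_1+Y_2$ has density $p=g*g$. At a fixed point $z>0$, the estimator of Frees (1994) for $p(z)$ is

$$\hat p_b(z)=\binom n2^{-1}\sum_{i<j}k_b(z-Y_i-Y_j),\qquad k_b(x)=k(x/b)/b .$$

The bandwidth $b=b_n$ tends to zero. The following two conditions are in force throughout.

(H) *The density $h$ has bounded variation.*

(K) *The function $k$ is continuously differentiable, vanishes outside $[-1,1]$, and satisfies $\int k=1$.*

Estimators of this type are $\sqrt n$-consistent under integrability conditions; see Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007). When $\nu\ge2$ and $h(0+)>0$, however, $g$ is not square-integrable near zero. Schick and Wefelmeyer (2009b) showed that this typically costs a logarithmic factor for $\nu=2$. Schick and Wefelmeyer (2009a), cited below as SW, treated $\nu>2$. The basic form of their result is as follows, where $\sim$ means that two sequences are of the same order.

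**Theorem 1** (SW, Theorem 3) *Assume (H) and (K). If $\nu>2$ and $b\sim1/n$, then*

$$\hat p_b(z)-p(z)=O_P(n^{-\beta}).$$

The general form, Theorems 5 to 7 of SW, covers all $\nu$, random bandwidths and smoother $p$. Its proof uses three propositions for the linear term of the Hoeffding decomposition, one of them taken from the paper on squares, and a fourth for the degenerate term. It applies a tightness criterion for continuous processes three times, and it needs two further lemmas on the Hölder continuity of $p$.

We prove the general form from one lemma. The function $p(z-t)$ is the mean of $g(z-Y_1-t)$, and the linear term is built from kernel averages over $t$ of the same variable. An $L_1$-bound on the effect of the shift $t$ therefore controls both. Multiplied by a pointwise bound, it also gives the required $L_2$-bound. The result is an expansion valid for every $\nu$, and the three regimes are those of the integral $\int_b^1y^{2\beta-2}\,dy$.

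Several ingredients come from earlier work. Like SW, we start from the Hoeffding decomposition, and the use of Fubini's theorem with a variation measure follows the proof of their Lemma 1. Cutting off the pole of $g$ is the device of Schick and Wefelmeyer (2009b) for $\nu=2$. The kernel $-xk'(x)$ is familiar from bandwidth selection, see Hall and Marron (1987), and bounding a supremum by the integral of a derivative is standard. Our contribution is the reduction of all cases to Lemma 1 below.

Section 2 states the lemma, the expansion and the general theorem, and compares the last with SW. Section 3 contains the proofs.

## 2 Results

Put $\kappa=\min(1,\beta)$ and

$$\theta=\begin{cases}1&\text{if $g$ vanishes in a neighborhood of $z$,}\\ \kappa&\text{otherwise.}\end{cases}$$

We work with

$$W_j=z-Y_j,\qquad \xi_j=g(W_j)\mathbf 1[W_j>b],\qquad L_n=\frac2n\sum_{j=1}^n(\xi_j-E\xi_j),$$

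and write $W=W_1$ and $\xi=\xi_1$. The letter $C$ denotes constants that do not depend on $n$ or $b$.

**Lemma 1** *Assume (H) and let $r\ge1$. For all sufficiently small $b>0$,*

$$\sup_{|t|\le rb}E|g(W-t)-\xi|\le Cb^\theta \tag{2.1}$$

*and, almost surely,*

$$\xi+\frac1b\int_{-rb}^{rb}g(W-t)\,dt\le Cb^{\theta-1}. \tag{2.2}$$

Since $p(z-t)=Eg(W-t)$, inequality (2.1) with $r=1$ and $b=|t|$ places both $p(z-t)$ and $p(z)$ within $C|t|^\theta$ of the finite number $E\xi$. Hence $p$ is bounded near $z$, and

$$|p(z-t)-p(z)|\le C|t|^\theta\quad\text{for small }t. \tag{2.3}$$

To allow for more smoothness, let $\alpha>0$, let $m$ be the largest integer strictly below $\alpha$, and consider the following condition.

(S) *The density $p$ has $m$ derivatives near $z$, with $p^{(m)}(z+t)-p^{(m)}(z)=O(|t|^{\alpha-m})$ as $t\to0$, and $\int x^ik(x)\,dx=0$ for $1\le i\le m$.*

By (2.3), condition (S) holds automatically for $\alpha\le\theta$. From now on, $\hat s=\hat s_n$ denotes positive random variables with $\hat s+1/\hat s=O_P(1)$. They may depend on the data in any way.

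**Proposition 1** *Under (H), (K) and (S), for every $\nu>0$,*

$$\hat p_{\hat sb}(z)-p(z)=L_n+O_P\Big(b^\alpha+\frac{b^{\theta-1/2}}{\sqrt n}+\frac1{n\sqrt b}\Big). \tag{2.4}$$

As $L_n$ is an average of independent variables, the asymptotic behavior of the estimator can now be read off.

**Theorem 2** *Assume (H), (K) and (S).*

1. *Suppose that $\nu<2$, or that $g$ vanishes in a neighborhood of $z$. If $nb\to\infty$ and $nb^{2\alpha}\to0$, then*
$$\sqrt n\,\big(\hat p_{\hat sb}(z)-p(z)\big)\xrightarrow{d}N\big(0,4\operatorname{Var}g(z-Y_1)\big).$$

2. *Suppose that $\nu=2$, and put $\sigma^2=h^2(0+)g(z-)$. If $nb\log(1/b)\to\infty$ and $nb^{2\alpha}/\log(1/b)\to0$, then*
$$\sqrt{\frac n{\log(1/b)}}\,\big(\hat p_{\hat sb}(z)-p(z)\big)\xrightarrow{d}N(0,\sigma^2).$$

3. *Suppose that $\nu>2$. If $\liminf nb^{2\beta}>0$, then*
$$\hat p_{\hat sb}(z)-p(z)=O_P\Big(b^\alpha+\frac1{\sqrt{nb^{1-2\beta}}}\Big).$$

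Here $N(0,0)$ is the point mass at zero. Positivity of $h(0+)$ and $g(z-)$ is not required.

Part 1 contains Theorem 5 of SW, with $\alpha=\theta=1$, and the first parts of their Theorems 6 and 7.

Part 3 applies to $b\sim n^{-\gamma}$ for all $0<\gamma\le1$, and so contains the third parts of their Theorems 6 and 7. For $\alpha\ge\beta$, the choice $\gamma=1/(1+2(\alpha-\beta))$ gives the rate $n^{-\alpha/(1+2(\alpha-\beta))}$. Taking $\alpha=\beta$ and $\hat s=1$ gives Theorem 1.

Part 2 applies to $b\sim n^{-\gamma}$ with $1/(2\alpha)\le\gamma\le1$, endpoints included. Under the norming $\sqrt{n/\log n}$ the limiting variance is then $\gamma\sigma^2$. With $\alpha=1/2$ it also applies to $b\sim(\log n)^\tau/n$ for $-1<\tau<1$, with limiting variance $\sigma^2$. These are the second parts of Theorems 7 and 6 of SW, after two corrections to the manuscript version, whose numbering we use. First, the norming factor is printed upside down in those two statements, though correctly in their Theorem 2. Second, their Theorem 6 asks only for $\tau<1$, whereas the restriction $\tau>-1$ cannot be dropped.

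**Remark 1** Let $\nu=2$, $\sigma^2>0$ and $b\sim(\log n)^\tau/n$ with $\tau\le-1$. Then $\sqrt{n/\log n}\,(\hat p_b(z)-p(z))$ does not converge in distribution to $N(0,\sigma^2)$. This is verified at the end of Section 3 and is not used elsewhere.

## 3 Proofs

*Proof of Lemma 1.* After changing $h$ at countably many points, we may take it to be right-continuous. Let $\mu$ be the variation measure of $g$ on $(0,\infty)$. On $(0,2z]$, the density $g$ is the product of the nonincreasing function $y^{\kappa-1}$ and the function $\beta y^{\beta-\kappa}h(y^\beta)$, which has bounded variation. Hence

$$g(y)\le Cy^{\kappa-1},\qquad \mu(y,2z]\le Cy^{\kappa-1},\qquad \int_Jg\le C|J|^\kappa \tag{3.1}$$

for $0<y\le2z$ and all intervals $J\subset(-\infty,2z]$, where $|J|$ is the length.

Fix $0<\delta<z/2$. If $g$ vanishes near $z$, take $\delta$ so small that $g=0$ on $[z-2\delta,z+2\delta]$; then $|W|\ge2\delta$ almost surely. Put $c=rb$, and let $|t|\le c<\delta/2$.

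Since $W\le z$, the bounds (3.1) give (2.2) with $\kappa$ in place of $\theta$. If $g$ vanishes near $z$, then $|W-t|\ge\delta$, so $g(W-t)\le C$ and (2.2) holds with $\theta=1$.

We turn to (2.1). If $W<-2c$, then $g(W-t)=\xi=0$. If $W>2c$, then $\xi=g(W)$ and $|g(W-t)-\xi|\le\mu[W-c,W+c]$. By Fubini's theorem,

$$E|g(W-t)-\xi|\le E\big[(g(W-t)+g(W))\mathbf 1[|W|\le2c]\big]+\int_{(c,z+\delta]}P(|W-u|\le c)\,\mu(du).$$

The density $g(z-\cdot)$ of $W$ is bounded on $[-z,z-\delta/2]$. So the first term on the right is at most $C\int_0^{3c}g\le Cc^\kappa$, and the probability in the integral is at most $Cc$ for $u\le z-\delta$. For the remaining $u$ it is at most $Cc^\kappa$ by (3.1). The three ranges

$$(c,\delta],\qquad(\delta,z-\delta],\qquad(z-\delta,z+\delta]$$

thus contribute at most $Cc\cdot c^{\kappa-1}$, $Cc$ and $Cc^\kappa$ to the integral. The total is at most $Cc^\kappa$.

If $g$ vanishes near $z$, the first term and the first range contribute nothing because $|W|\ge2\delta$, and the third range has $\mu$-measure zero. Only $Cc$ remains. □

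*Proof of Proposition 1.* For a bounded function $\psi$, the decomposition of Hoeffding (1948) reads

$$\binom n2^{-1}\sum_{i<j}\psi(z-Y_i-Y_j)-p*\psi(z)=\frac2n\sum_{j=1}^n\big(g*\psi(W_j)-p*\psi(z)\big)+\binom n2^{-1}\sum_{i<j}H_{ij}, \tag{3.2}$$

where

$$H_{ij}=\psi(z-Y_i-Y_j)-g*\psi(W_i)-g*\psi(W_j)+p*\psi(z).$$

The $H_{ij}$ are centered, uncorrelated with each other and with the linear part, and satisfy $EH_{ij}^2\le p*\psi^2(z)$. Let $R(\psi)$ be the left-hand side of (3.2) minus $L_n$. Then

$$\hat p_{sb}(z)-p(z)=L_n+\big(p*k_{sb}(z)-p(z)\big)+R(k_{sb}).$$

As $\hat s+1/\hat s=O_P(1)$, it suffices to bound the last two terms uniformly over $s\in I=[1/r,r]$, for each fixed $r>1$. The first of them is uniformly $O(b^\alpha)$ by (S) and Taylor's theorem.

To bound the second, consider any $\psi$ with

$$\int\psi=1,\qquad|\psi|\le Cb^{-1}\mathbf 1_{[-rb,rb]}, \tag{3.3}$$

and put

$$D=g*\psi(W)-\xi=\int\big(g(W-t)-\xi\big)\psi(t)\,dt.$$

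Lemma 1 gives $E|D|\le Cb^\theta$ and $|D|\le Cb^{\theta-1}$, whence

$$ED^2\le Cb^{2\theta-1}. \tag{3.4}$$

Also $p*\psi^2(z)\le C/b$, because $p$ is bounded near $z$. Thus (3.2) yields

$$ER^2(\psi)=\frac4n\operatorname{Var}D+\binom n2^{-1}EH_{12}^2\le C\Big(\frac{b^{2\theta-1}}n+\frac1{n^2b}\Big). \tag{3.5}$$

Now let $w(x)=-xk'(x)$. Integration by parts shows $\int w=1$, and the derivative of $sk_{sb}(x)$ with respect to $s$ is $w_{sb}(x)$. Hence $sk_{sb}=k_b+\int_1^sw_{ub}\,du$, and therefore

$$sR(k_{sb})=R(k_b)+\int_1^sR(w_{ub})\,du.$$

(The term $L_n$ has coefficient $-s$ on both sides.) The functions $k_b$ and $w_{ub}$, $u\in I$, satisfy (3.3) with a common constant. By (3.5),

$$E\sup_{s\in I}|R(k_{sb})|\le rE|R(k_b)|+r\int_IE|R(w_{ub})|\,du\le C\Big(\frac{b^{\theta-1/2}}{\sqrt n}+\frac1{n\sqrt b}\Big).$$

Markov's inequality now gives (2.4). □

*Proof of Theorem 2.* We have $0\le E\xi\le p(z)$ and, since $g$ is bounded on $[z/2,z]$,

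$$E\xi^2=\int_b^{z/2}g^2(y)g(z-y)\,dy+O(1). \tag{3.6}$$

The integrand is at most $Cy^{2\theta-2}$. Indeed, (3.1) gives this with $\kappa$ in place of $\theta$, and if $g$ vanishes near $z$, the integrand is zero for small $y$.

1. Here $\theta>1/2$, so the remainder in (2.4) is $o_P(n^{-1/2})$ and (3.6) stays bounded as $b\to0$. Consequently $Eg^2(W)<\infty$ and $E(g(W)-\xi)^2\to0$. Replacing $\xi_j$ by $g(W_j)$ thus changes $\sqrt nL_n$ by $o_P(1)$, and the central limit theorem applies.

2. Put $\ell=\log(1/b)$. Since $\theta\ge1/2$, the remainder in (2.4) is $o_P(\sqrt{\ell/n})$. As $y\downarrow0$ we have $yg^2(y)g(z-y)\to\sigma^2/4$, so by (3.6) the variance of $\sqrt{n/\ell}\,L_n$ tends to $\sigma^2$. By (2.2), its independent summands are bounded by $C/\sqrt{nb\ell}\to0$. The claim follows from Lindeberg's theorem, or from Chebyshev's inequality if $\sigma=0$.

3. Here $\beta<1/2$ and $\theta\ge\beta$. Hence (3.6) is $O(b^{2\beta-1})$, and $L_n=O_P(b^{\beta-1/2}/\sqrt n)$. The last two remainder terms in (2.4) are of at most this order, because $\theta\ge\beta$ and $n^{-1/2}=O(b^\beta)$. □

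*Proof of Remark 1.* Here $\theta=1/2$, $p(z)>0$, and $\lambda=1/(nb\log n)$ is bounded away from zero. The bias is $O(\sqrt b)$ and so is negligible. Take $\psi=k_b$ in (3.2), multiply by $\sqrt{n/\log n}$, and write the result as $T=T_1+T_2$, with $T_1$ the linear part.

By (3.4) and (3.6), $ET_1^2\to\sigma^2$. The summands of $T_1$ are bounded by $C\sqrt\lambda$ by (2.2), so $ET_1^4=O(\lambda^2)$.

From (2.2), (2.3), (3.4) and (3.6) we get

$$bEH_{12}^2\to p(z)\int k^2,\qquad|H_{12}|\le Cb^{-1},\qquad E(H_{12}^2\mid Y_1)\le Cb^{-3/2}.$$

In the expansion of $(\sum_{i<j}H_{ij})^4$, a product has mean zero if some index occurs only once. The other products have two, three or four distinct indices. By the Cauchy–Schwarz inequality, their means are at most $EH_{12}^4$, $E[H_{12}^2H_{13}^2]$ and $(EH_{12}^2)^2$, respectively. Since $n^2b\to\infty$,

$$E\Big(\sum_{i<j}H_{ij}\Big)^4\le C\big(n^2b^{-3}+n^3b^{-5/2}+n^4b^{-2}\big)\le Cn^4b^{-2}.$$

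Altogether,

$$ET^2=\sigma^2+\Big(2p(z)\int k^2+o(1)\Big)\lambda,\qquad ET^4=O(\lambda^2).$$

If $\tau<-1$, then $\lambda\to\infty$, and the Paley–Zygmund inequality $P(T^2\ge ET^2/2)\ge(ET^2)^2/(4ET^4)$ shows that $T$ is not tight. If $\tau=-1$, then $T^2$ is uniformly integrable and $\liminf ET^2>\sigma^2$. In neither case can $T$ converge in distribution to $N(0,\sigma^2)$. □
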